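\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ep}{\varepsilon}
\newcommand{\toop}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\schw}{\stackrel{d}{\longrightarrow}}
\newcommand{\stab}{\stackrel{d_{st}}{\longrightarrow}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{On the exact moment conditions for the pre-averaged Hayashi-Yoshida estimator}
\author{Claude}
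\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christensen, Podolskij and Vetter proved a stable central limit theorem with rate $n^{-1/4}$ for the pre-averaged Hayashi-Yoshida estimator under iid noise with eight moments. We show that their theorem holds if and only if the noise has finite variance. Two moments still suffice when the noise is non-stationary and dependent over time and across coordinates. For noise with infinite variance, a studentized version of the same estimator remains asymptotically standard normal if the window is longer. For windows of order $n^\kappa$, $1/2\le\kappa<1$, a moment of order $(2+2\kappa)/(5\kappa-1)$ suffices, and no smaller order does. The tails need not be regularly varying. The proofs rest on a multiscale inequality for quadratic forms in dependent variables with few moments.
\end{abstract}

\section{Introduction}

Prices recorded at very high frequency are distorted by microstructure noise. Misprints and other isolated errors make this noise heavy-tailed, so it matters how many moments the standard inference procedures really need. We study this question for a $d$-dimensional process
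\[
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad \Sigma_s=\sigma_s\sigma_s^\star,
\]
whose coordinates are observed at different times and with errors:
\[
Y_p^k=X^k_{t_p^k}+\ep_p^k,\qquad 0\le p\le n_k,\quad 1\le k\le d,\qquad n=n_1+\dots+n_d.
\]
The target is $[X]=\int_0^1\Sigma_s\,ds$. The pre-averaged Hayashi-Yoshida estimator $HY^n$ was introduced in \cite{CKP}. The main theorem of Christensen, Podolskij and Vetter \cite[Theorem 3.4]{CPV} states that $n^{1/4}(HY^n-[X])$ has a stable mixed normal limit if the window $k_n$ is of order $\sqrt n$ and the noise is iid with eight moments.

Eight moments are also assumed in Koike's extension to random sampling \cite{K}, and in the limit theory \cite{AB} for the efficient local method of moments of \cite{BHMR}. Multi-scale and kernel estimators are treated under four moments in \cite{Z,BHLS,B}. Serially dependent noise is studied in \cite{AMZ,V,JLZ1,JLZ2,LLV,DX,LL}. Among these, \cite{V} covers non-synchronous data, and the pre-averaging theorems in \cite{JLZ2,LLV} are stated for polynomially mixing noise with moments of all orders. To our knowledge, the central limit theorems for rate-optimal quadratic estimators all assume at least four moments. Another line of work changes the estimator, by robust local averages \cite{MZ} or by truncation \cite{SKF}.

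We leave $HY^n$ unchanged and obtain the following results.
\begin{itemize}
\item[(i)] In the model of \cite{CPV}, the central limit theorem holds if and only if the noise has finite variance (Theorems \ref{th1} and \ref{th2}).
\item[(ii)] A moment of any order $q\in(1,2)$ gives a central limit theorem with random norming, provided $k_n$ is at least of order $n^{(2+q)/(5q-2)}$ (Theorem \ref{th3}).
\item[(iii)] A single variance estimator, which does not involve $q$, makes both results feasible. For the studentized statistic the relation between window and moment order is exact (Theorems \ref{th4} and \ref{th5}).
\item[(iv)] The central limit theorems allow non-stationary noise that is dependent over time and across coordinates. For example, $\rho$-mixing coefficients $O(m^{-v})$ with $v>1/2$ are enough.
\end{itemize}
As in \cite{CPV}, the times are deterministic and the noise is independent of $X$; several of the papers above are more general in these two respects. We do not claim that $HY^n$ is rate-optimal when the variance is infinite.

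The starting point is the observation in \cite[Remark 3.2]{CPV} that squared errors get weight zero in $HY^n$. For independent variables it is classical that quadratic forms without diagonal can be asymptotically normal under two moments \cite{Rot,BGK}. Under dependence, however, an off-diagonal product can have infinite variance, and for $q<2$ even infinite mean. We deal with this by splitting the form into dyadic ranges of lags and truncating each product at a level set by the mixing coefficient.

Section \ref{setup} contains the assumptions and Section \ref{theory} the limit theorems. Studentization is the subject of Section \ref{varest}. The proofs are in Section \ref{proofs}, with three auxiliary arguments deferred to the Appendix.

\section{The set up}\label{setup}

The process $X$ lives on $(\Omega^{(0)},\F^{(0)},(\F_t^{(0)}),\PP^{(0)})$, which satisfies the usual conditions. Here $W$ is a multivariate Brownian motion, and $a,\sigma$ are progressively measurable with bounded paths. The noise lives on $(\Omega^{(1)},\F^{(1)},\PP^{(1)})$ and may depend on $n$. We work on the product $(\Omega,\F,\PP)$. The sampling conditions are (T1)--(T3) of \cite{CPV}.

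\medskip\noindent{\it Assumption (T):} We have $t_p^k=f_k^{-1}(p/n_k)$, where $f_k$ is a $C^1$ bijection of $[0,1]$ with $f_k'>0$, and $n_k/n\to m_k>0$. We write $\lambda_k(t)=m_kf_k'(t)$.

\medskip
Let $g\ge0$ be continuous on $\R$, zero outside $(0,1)$, and piecewise $C^1$ with piecewise Lipschitz derivative. Suppose $\psi=\int g>0$. For an integer window $k_n$ put $h=k_n/n$, $g_j=g(j/k_n)$ and $\Delta_pY^k=Y_p^k-Y_{p-1}^k$. Let $\chi_{ij}^{kl}$ be the indicator that $(t_i^k,t_{i+k_n}^k]$ and $(t_j^l,t_{j+k_n}^l]$ intersect, with $t^k_{n_k+1}=1+1/n$. Multiplying out the pre-averages in \cite{CPV}, the estimator reads
\begin{equation}\label{HY}
HY_{kl}^n=\sum_{p,r}c_{pr}^{kl}\,\Delta_pY^k\Delta_rY^l,\qquad
c_{pr}^{kl}=\frac1{(\psi k_n)^2}\sum_{i=0}^{n_k-k_n+1}\ \sum_{j=0}^{n_l-k_n+1}g_{p-i}\,g_{r-j}\,\chi_{ij}^{kl}.
\end{equation}

We turn to the noise. Fix $q\in(1,2]$. An {\it array} $u=(u_p^k)$ is a family of variables on $\Omega^{(1)}$, indexed like the noise and depending on $n$. A {\it run} $I$ is a set of consecutive indices in one coordinate. We write $u(I)$ for the sum of $u$ over $I$, and
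\[
\nn u_q=\sup_n\sup_I|I|^{-1/q}\|u(I)\|_q.
\]
For each $n$ let $(\G_x)_{x\in\R}$ be sub-$\sigma$-fields of $\F^{(1)}$, and let $\G(B)$ be generated by $\G_x$, $x\in B$. An array is {\it $m$-local} if each $u_p^k$ is centered and $\G([nt_p^k-m,nt_p^k+m])$-measurable. The maximal correlation of two $\sigma$-fields is denoted by $\rho(\cdot,\cdot)$.

\medskip\noindent{\it Assumption (N$_q$):} There are $v\in(1/2,1]$ and $R<\infty$ with the following properties.
\begin{itemize}
\item[(N1)] ({\it Mixing}) $\rho\big(\G((-\infty,x]),\G([x+m,\infty))\big)\le Rm^{-v}$ for all $n$, $x$ and $m\ge1$.
\item[(N2)] ({\it Approximation}) For each $m\ge1$ there is an $m$-local array $\ep^{(m)}$ such that the variables $|\ep_p^{(m),k}|^q$ are uniformly integrable over $(n,k,p)$. Moreover, $\sup_mm^v\nn{\ep-\ep^{(m)}}_q<\infty$.
\end{itemize}

\noindent{\it Assumption (K$_q$):} $k_n/n\to0$ and $\liminf_nk_n\,n^{-(2+q)/(5q-2)}>0$.

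\medskip
For $q=2$ this admits the usual choice $k_n\sim\theta\sqrt n$. In that case the limit involves a local long-run covariance of the noise.

\medskip\noindent{\it Assumption (L):} For almost every $t\in(0,1)$ there is a matrix $\Gamma_t$ such that, for all $x<y$,
\[
k_n^{-1}\Cov\big(\ep(I^k),\ep(I^l)\big)\to(y-x)\Gamma_t^{kl},\qquad I^k=\{p:\ t+xh<t_p^k\le t+yh\}.
\]

Here are three examples. By the {\it iid model} we mean that of \cite{CPV}. There $\ep_p^k=\ep^k_{t_p^k}$ for an iid process $(\ep_t)_{t\in[0,1]}$ generating $\F^{(1)}$. In addition, the common points of grids $k$ and $l$ have the form $f_{kl}^{-1}(p/n_{kl})$, with $f_{kl}$ as in (T) and $n_{kl}/n\to m_{kl}\ge0$. All our statistics depend on increments only, so a finite mean may be taken to be zero. Then (N$_q$) holds whenever $\E|\ep_t|^q<\infty$, with $\G_x=\sigma(\ep_{x/n})$ and $\ep^{(m)}=\ep$. If $\Psi=\Cov(\ep_t)$ exists, (L) holds with $\Gamma_t^{kl}=\Psi^{kl}m_{kl}f'_{kl}(t)$.

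Second, the choice $\ep^{(m)}=\ep$ covers centered $\rho$-mixing noise with coefficients $O(m^{-v})$ and uniformly integrable $q$th powers. This includes finitely dependent noise, for which a central limit theorem was announced in \cite[Remark 4.5]{CPV}.

Third, let $\ep_p^k=\sum_jb_j^k\xi_{p-j}^k$, with centered iid innovations in $L^q$ and $\sum_{|j|>m}|b_j^k|=O(m^{-v})$. Truncating the filter and applying the von Bahr-Esseen inequality gives (N2). Such noise need not be mixing.

\section{The asymptotic theory}\label{theory}

Since $HY^n$ is symmetric, it suffices by the Cram\'er-Wold device to fix a symmetric matrix $A\ne0$ and to study
\[
L_n=h^{-1/2}\sum_{k,l}A_{kl}\big(HY^n_{kl}-[X]_{kl}\big).
\]
{\it Notation.} With $\lambda_k=\lambda_k(t)$, let
\begin{equation}\label{K}
K_t^{kl}(x)=\frac1{\psi^2}\iint g(y)g(y')\,1\Big\{-\frac1{\lambda_k}<x-\frac y{\lambda_k}+\frac{y'}{\lambda_l}<\frac1{\lambda_l}\Big\}\,dy\,dy'.
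\end{equation}
This is a compactly supported $C^2$ function with $K_t^{kl}(0)=1$ and $K_t^{lk}(x)=K_t^{kl}(-x)$. For matrices $M,N$ and $j=0,1,2$ set
\[
\Phi_j(t;M,N)=\sum_{k,l,k',l'}A_{kl}A_{k'l'}M^{kk'}N^{ll'}\int_\R\partial^jK_t^{kl}(x)\,\partial^jK_t^{k'l'}(x)\,dx.
\]
Under (L) let $\Theta_t^{kl}=\Gamma_t^{kl}/(\lambda_k(t)\lambda_l(t))$. Finally, put
\[
V_0=2\int_0^1\Phi_0(t;\Sigma_t,\Sigma_t)dt,\quad V_1=4\int_0^1\Phi_1(t;\Theta_t,\Sigma_t)dt,\quad V_2=2\int_0^1\Phi_2(t;\Theta_t,\Theta_t)dt.
\]
We write $\stab$ for $\F^{(0)}$-stable convergence, and $MN(0,V)$ for the centered mixed normal law with conditional variance $V$.

\begin{theo}\label{th1}
Assume (T), (N$_2$), (L) and $k_n/\sqrt n\to\theta\in(0,\infty)$. Then
\[
n^{1/4}\sum_{k,l}A_{kl}\big(HY^n_{kl}-[X]_{kl}\big)\stab MN(0,V),\qquad V=\theta V_0+\theta^{-1}V_1+\theta^{-3}V_2.
\]
In the iid model the convergence is $\F$-stable.
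\end{theo}

In the iid model this is Theorem 3.4 of \cite{CPV} with two moments instead of eight. The variance formulas correspond through $K_t^{kl}(x)=\psi^{-2}\psi(\lambda_lx,\lambda_k/\lambda_l)$, where $\psi(\cdot,\cdot)$ is the function defined there. The moment condition is now the weakest possible.

\begin{theo}\label{th2}
Consider the iid model with an arbitrary noise law, under (T) and with $k_n/\sqrt n\to\theta\in(0,\infty)$. If $n^{1/4}(HY^n-[X])$ is tight, then $\E|\ep_t|^2<\infty$.
\end{theo}

When the variance is infinite, individual errors may remain visible in $L_n$, and the norming has to depend on them. For data $y=(y_p^k)$ define the $\R^d$-valued step function
\begin{equation}\label{eta}
\eta_t^l(y)=2h^{-1/2}\sum_{k,p}A_{kl}c_{pr}^{kl}\Delta_py^k,\qquad t\in(t_{r-1}^l,t_r^l].
\end{equation}
With $\eta=\eta(\ep)$, let
\[
\mathcal V_n=V_0+\int_0^1\eta_t^\star\Sigma_t\eta_t\,dt.
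\]

\noindent{\it Assumption (V):} $\Sigma$ is continuous in probability, and $\inf_t\lambda_{\min}(\Sigma_t)>0$ almost surely.

\medskip
Jumps of $\Sigma$ at random times are allowed. Under (V) we have $V_0>0$, because $\Phi_0(t;\Sigma,\Sigma)$ is the integral over $x$ of the squared Frobenius norm of $\Sigma^{1/2}(A_{kl}K_t^{kl}(x))_{kl}\Sigma^{1/2}$.

\begin{theo}\label{th3}
Let $1<q<2$ and assume (T), (N$_q$), (K$_q$) and (V). Then
\[
L_n/\sqrt{\mathcal V_n}\stab N(0,1),\qquad \mathcal V_n=O_\PP\big(1+n^{2/q}k_n^{-2}\big),
\]
and the limit is independent of $\F^{(0)}$.
\end{theo}

We do not require $\mathcal V_n$ to converge or even to be tight. For $k_n\asymp n^{1/q}$ the estimation error is $O_\PP(n^{-(q-1)/(2q)})$. The next result shows what happens under deterministic norming.

\begin{cor}\label{cor}
Let $d=1$, $A=1$, $t_p=p/n$, and assume (V). Let the noise be iid with $\PP(|\ep|>x)\sim x^{-\alpha}$, $1<\alpha<2$, and let $k_n\sim\theta n^{1/\alpha}$. Then $L_n$ converges stably to a limit with conditional characteristic function
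\[
y\mapsto\exp\Big(-\frac{y^2V_0}2-c_\alpha\Big(\frac{\sqrt2\,\|K'\|_2\,|y|}\theta\Big)^\alpha\int_0^1\Sigma_t^{\alpha/2}dt\Big),\qquad c_\alpha=\int_0^\infty e^{-x}x^{-\alpha/2}dx,
\]
where $K=K^{11}_t$. The limit is thus the sum of a normal and a symmetric $\alpha$-stable variable, conditionally on $\F^{(0)}$.
\end{cor}

\begin{rem}[Dependence]\label{rem}
Theorem \ref{th1} is false for $v=1/2$. Take $d=1$, $t_p=p/n$, $X=W$ and $\ep_p=\sum_{j\ge0}(1+j)^{-3/2}\xi_{p-j}$ with iid standard normal $\xi_j$. We show in Section \ref{negative} that the bias of $HY^n$ is then of exact order $n^{-1/4}$.
\end{rem}

\section{Estimation of variance}\label{varest}

Large errors have to be kept in the factor $\eta$ of $\mathcal V_n$, but they must not disturb the estimate of $\Sigma$. We therefore combine the untruncated process $\eta(Y)$ with truncated versions of the local spectral statistics of \cite{Re,BHMR}.

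The intervals $[zh,(z+1)h)$, $z=0,1,\dots$, are called {\it cells}. If cell $z$ lies in $[0,1]$ and contains the times $t_p^k,\dots,t_{p+N}^k$ of grid $k$, set
\[
S_{z,j}^k=(2/h)^{1/2}\sum_{i=1}^N\sin(j\pi i/N)\,\Delta_{p+i}Y^k,\qquad j=1,2.
\]
Let $\ell_n=\log(1/h)$ and $\varphi_n(x)=xx^\star\min(1,\ell_n^2/|x|^2)$ for $x\in\R^d$. Divide these cells into consecutive groups of between $\lceil h^{-2/3}\rceil$ and $2\lceil h^{-2/3}\rceil$ cells. Let $C_j(t)$ be the average of $\varphi_n(S_{z,j})$ over the group containing $t$, using the last group for the remaining $t$ near $1$. Define
\begin{gather*}
\widehat\Sigma_t=\frac{4C_1(t)-C_2(t)}3,\qquad\widehat\Theta_t=\frac{C_2(t)-C_1(t)}{3\pi^2},\\
\widehat V_n=\int_0^1\Big\{\eta_t(Y)^\star\widehat\Sigma_t\,\eta_t(Y)-2\Phi_0(t;\widehat\Sigma_t,\widehat\Sigma_t)+2\Phi_2(t;\widehat\Theta_t,\widehat\Theta_t)\Big\}dt,\qquad T_n=\frac{L_n}{|\widehat V_n|^{1/2}}.
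\end{gather*}
If $\lambda_k(t)$ is unknown, one can use the number of times of grid $k$ in the group, divided by $n$ times the length of the group. This converges to $\lambda_k(t)$ uniformly and changes nothing below.

\begin{theo}\label{th4}
Under the assumptions of Theorem \ref{th1}, $\theta\widehat V_n\toop V$. Under those of Theorem \ref{th3}, $\widehat V_n/\mathcal V_n\toop1$. In both cases, if (V) holds, then $T_n\schw N(0,1)$.
\end{theo}

\begin{theo}\label{th5}
Let $k_n\sim\theta n^\kappa$ with $\theta>0$ and $1/2\le\kappa<1$, and put
\[
q(\kappa)=\frac{2+2\kappa}{5\kappa-1}\in(1,2].
\]
\begin{itemize}
\item[(a)] In the iid model under (T) and (V), $\E|\ep_t|^{q(\kappa)}<\infty$ implies $T_n\schw N(0,1)$.
\item[(b)] Let $d=1$, $t_p=p/n$ and $X=W$. For every $0<q<q(\kappa)$ there is symmetric iid noise with $\E|\ep_t|^q<\infty$ for which $T_n$ is not tight.
\end{itemize}
\end{theo}

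\section{Proofs}\label{proofs}

Constants $c,C>0$ may vary from line to line, and $n$ is large. We may assume that $a$ and $\sigma$ are bounded. Indeed, radial truncation at level $j$ preserves (V) and leaves $X$ unchanged on an event whose probability tends to one as $j\to\infty$. By (T), all spacings lie between $c/n$ and $C/n$. Put
\[
\tau_n=n/k_n^2,\qquad\Lambda_n(q)=n^{1+q/2}k_n^{1-5q/2}=h^{-1-q/2}k_n^{2-2q}.
\]
Then $\tau_n\to\tau$, where $\tau=\theta^{-2}$ in Theorem \ref{th1} and $\tau=0$ in Theorem \ref{th3}. We refer to these two settings as the cases $q=2$ and $q<2$. Under (K$_q$) the sequence $\Lambda_n(q)$ is bounded. Since $(2-q)(4-q)\ge0$, this gives
\begin{equation}\label{hk}
h^{-1}\le Ck_n^{4(q-1)/(q+2)}\le Ck_n^{q/2}.
\end{equation}

Let $\nabla_1,\nabla_2$ be the forward differences in $p$ and $r$. Summation by parts in (\ref{HY}) yields
\begin{equation}\label{dec}
L_n=D_n+\int_0^1\eta_t^\star dX_t+Q_n(\ep,\ep),
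\end{equation}
where $D_n$ is the value of $L_n$ for zero noise and
\[
Q_n(u,\tilde u)=\sum_{k,l,p,r}B_{pr}^{kl}u_p^k\tilde u_r^l,\qquad B_{pr}^{kl}=h^{-1/2}A_{kl}\nabla_1\nabla_2c_{pr}^{kl}.
\]
After some preliminaries, we treat $Q_n$ in Section \ref{noise}. Section \ref{frozen} deals with the other two terms for a fixed realization of the noise. The remaining sections combine these results and prove the negative statements.

\subsection{Preliminaries}

A time is {\it interior} if it lies in $[C_0h,1-C_0h]$, where $C_0$ is a large constant. Part (c) of the first lemma is a variant of \cite[Lemma 7.2]{CPV}.

\begin{lem}\label{weights}
Write $c_{pr}=c_{pr}^{kl}$.
\begin{itemize}
\item[(a)] For $b,b'\in\{0,1,2\}$ we have $|\nabla_1^b\nabla_2^{b'}c_{pr}|\le Ck_n^{-b-b'}1\{|t_p^k-t_r^l|\le Ch\}$.
\item[(b)] For interior times and $b,b'\in\{1,2\}$,
\[
|\nabla_1^b\nabla_2^{b'}c_{pr}|\le Ck_n^{-4}\big(1+n|t_p^k-t_r^l|\big)^{4-b-b'}.
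\]
If moreover $(t^k_{p-1},t^k_p]$ meets $(t^l_{r-1},t^l_r]$, then $c_{pr}=1+O(1/k_n)$.
\item[(c)] For $b,b'\in\{0,1\}$, uniformly over interior times within $Ch$ of $t$ and over $t$,
\[
k_n^{b+b'}\nabla_1^b\nabla_2^{b'}c_{pr}=\lambda_k(t)^{-b}(-\lambda_l(t))^{-b'}\,\partial^{b+b'}K_t^{kl}\big((t_p^k-t_r^l)/h\big)+o(1).
\]
\end{itemize}
\end{lem}

\begin{proof}
We have $\nabla_1^b\nabla_2^{b'}c_{pr}=(\psi k_n)^{-2}\sum_{i,j}\nabla^bg_{p-i}\nabla^{b'}g_{r-j}\chi_{ij}$. As $g'$ has bounded variation, $\sum_j|\nabla^bg_j|\le Ck_n^{1-b}$ for $b\le2$. This proves (a).

For interior times the limits of summation play no role. If $b\ge1$, then $\sum_i\nabla^bg_{p-i}=0$, so we may replace $\chi$ by $\chi-1$. Let $D=1+n|t_p^k-t_r^l|$. A non-zero term with $t_{i+k_n}^k\le t_j^l$ satisfies $t_p^k\le t^k_{i+k_n}\le t_j^l\le t^l_{r+2}$. This leaves at most $CD$ values for each of $i$ and $j$, and the opposite order of the windows is symmetric. Over $CD$ indices, the sum of $|\nabla^bg|$ is at most $CD^{2-b}/k_n$ for $b=1,2$. This gives the bound in (b). If the two observation intervals meet, all relevant $\chi_{ij}$ equal one, and $c_{pr}=(\sum_jg_j)^2/(\psi k_n)^2$.

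For (c), note that $t^k_{p+j}=t_p^k+j/(n\lambda_k(t))+o(h)$ uniformly for $|j|\le k_n$. With $y=(p-i)/k_n$ and $y'=(r-j)/k_n$, it follows that $\chi_{ij}$ equals the indicator in (\ref{K}) outside a set of $(y,y')$ of area $o(1)$. Hence the left side is, up to $o(1)$, the integral (\ref{K}) with $g^{(b)}(y)g^{(b')}(y')$ in place of $g(y)g(y')$. Shifting $y$ or $y'$ in (\ref{K}) and differentiating identifies this with the right side.
\end{proof}

The next lemma collects essentially known facts on $\rho$-mixing sums. Its proof is in the Appendix.

\begin{lem}\label{mix}
Assume (N1). Let $m\ge1$ and $b\in\mathbb N$, and let $\xi_1,\dots,\xi_N$ be centered, with $\xi_z$ measurable for $\G([x+(z-b)m,x+(z+b)m])$ for some fixed $x$. With constants independent of $n,m,N,x$:
\begin{itemize}
\item[(a)] $\E|\sum_z\xi_z|^q\le C\sum_z\E|\xi_z|^q$ for $1\le q\le2$;
\item[(b)] $\|\sum_z\xi_z\|_\nu\le C_\nu\sqrt N\max_z\|\xi_z\|_\nu$ for $\nu\ge2$;
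\item[(c)] $|\sum_{z'-z\ge2b+2}\E\xi_z\xi_{z'}|\le Cm^{-v}\sum_z\E\xi_z^2$.
\end{itemize}
\end{lem}

Call an array {\it simple} if it is uniformly bounded and $m$-local for a fixed $m$. A {\it window sum at $t$} is an expression
\[
S(w,u)=h^{-1/2}k_n^{-1}\sum_{k,p}w_p^ku_p^k,
\]
where the deterministic weights, extended by zero, vanish for $|t_p^k-t|>Ch$ and satisfy $\sum_p|w^k_{p+1}-w_p^k|\le C$. We set $w^k(s)=w_p^k$ for $s\in(t_{p-1}^k,t_p^k]$. By Lemma \ref{weights}(a), $\eta_t^l$ is a window sum of $\ep$ with weights $-2A_{kl}k_n\nabla_1c_{pr}^{kl}$.

\begin{lem}\label{window}
Assume (N$_q$) and (K$_q$).
\begin{itemize}
\item[(a)] $\nn\ep_q<\infty$, and for each $\delta>0$ there is a simple array $u$ with $\nn{\ep-u}_q\le\delta$.
\item[(b)] For every array $u$, $\|S(w,u)\|_q\le Ch^{-1/2}k_n^{1/q-1}\nn u_q\le Ch^{(2-q)/(4q)}\nn u_q$.
\item[(c)] Under the assumptions of Theorem \ref{th1}, the window sums of a simple array are bounded in every $L^\nu$, and the squared window sums of $\ep$ are uniformly integrable. There are uniformly bounded functions $\delta_n\to0$ a.e.\ such that window sums at $t$ satisfy
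\begin{equation}\label{cov}
\Big|\Cov\big(S(w,\ep),S(\tilde w,\ep)\big)-\frac{\tau_n}h\int w(s)^\star\Gamma_t\tilde w(s)\,ds\Big|\le\delta_n(t).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) Group the entries of an $m$-local array $u$ according to the integer part of $nt_p^k/m$. Lemma \ref{mix}(a) then gives $\nn u_q\le C_m\sup\|u_p^k\|_q$. So $\nn\ep_q<\infty$. Now take $m$ large, truncate $\ep^{(m)}$ at a high level and center it again. Uniform integrability gives the approximation.

(b) By summation by parts, $w$ is a linear combination of indicators of runs of length $O(k_n)$, with bounded sum of absolute coefficients. The second inequality is equivalent to $\Lambda_n(q)\le C$.

(c) The moment bound follows from Lemma \ref{mix}(b), and uniform integrability then follows from (a) and (b). For (\ref{cov}) it suffices to treat indicators of time intervals $t+h(x,y]$ and $t+h(x',y']$, each in one coordinate. Fix the endpoints. For equal intervals, the error tends to zero by (L). For disjoint intervals, shorten them by $\sqrt{k_n}/n$ at each end and replace $\ep$ by $\ep^{(m)}$ with $m=\sqrt{k_n}/2$. Both steps cost $o(1)$, and the remaining covariance is $o(1)$ by (N1). General intervals follow by additivity. Since $\nn\ep_2<\infty$, the errors are bounded and asymptotically equicontinuous in the endpoints. The convergence is therefore uniform over bounded endpoints.
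\end{proof}

\subsection{The noise part}\label{noise}

For independent factors in $L^q$, the product is in $L^q$. The following substitute holds under small maximal correlation.

\begin{lem}\label{product}
Let $\xi,\zeta$ be centered with $\|\xi\|_q,\|\zeta\|_q\le1$ and $\rho(\sigma(\xi),\sigma(\zeta))\le\rho$, where $0<\rho\le1$. Then $\xi\zeta=U+U'+\mu$, where $U$ is a centered function of $(\xi,\zeta)$, $\mu$ is a constant, and
\[
\|U\|_q\le C,\qquad\E|U'|^{q/2}\le C\rho\log(2/\rho),\qquad|\mu|\le C\rho^{2-2/q}\log(2/\rho).
\]
\end{lem}

\begin{proof}
Let $\bar\xi=|\xi|^{q/2}$, $\bar\zeta=|\zeta|^{q/2}$ and $N=\lceil\log_2(1/\rho)\rceil$. Put $E_0=\{\bar\xi\le1\}$, $E_i=\{2^{i-1}<\bar\xi\le2^i\}$ and $x_i=2^i\PP(E_i)^{1/2}$, so that $\sum x_i^2\le5$. Define $E_j'$ and $y_j$ from $\bar\zeta$ in the same way. Set
\[
G=\bigcup_{i+j\le N}E_i\cap E'_j,\qquad\mu=\E[\xi\zeta1_G],\qquad U=\xi\zeta1_G-\mu,\qquad U'=\xi\zeta1_{G^c}.
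\]
We have $\PP(E_i\cap E'_j)\le4^{-i-j}x_i^2y_j^2+\rho2^{-i-j}x_iy_j$. The Cauchy-Schwarz inequality on each line $i+j=s$ gives
\[
\E[|\xi\zeta|^q1_G]\le\sum_{i+j\le N}\big(x_i^2y_j^2+\rho2^{i+j}x_iy_j\big)\le25+5\rho\sum_{s\le N}2^s\le45.
\]
This bounds $U$. The set $G^c$ is the union of $\{\bar\xi>2^N\}$ and the sets $E_i\cap\{\bar\zeta>2^{N-i}\}$, $i\le N$. On each of them, $\bar\xi\bar\zeta$ is a function of $\xi$ times a function of $\zeta$. Both factors have $L^2$ norm at most one, and the product of their means is at most $2^{1-N}$. Hence $\E|U'|^{q/2}\le3\rho(N+2)$.

Finally, $\mu=\sum_{i\le N}\E[\xi_i\zeta_i]$ with $\xi_i=\xi1_{E_i}$ and $\zeta_i=\zeta1\{\bar\zeta\le2^{N-i}\}$. Here
\[
\|\xi_i\|_2\|\zeta_i\|_2\le2^{N(2/q-1)},\qquad|\E\xi_i|\le2^{-(i-1)(2-2/q)},\qquad|\E\zeta_i|\le2^{-(N-i)(2-2/q)},
\]
where the last bound uses $\E\zeta=0$. So $|\E[\xi_i\zeta_i]|\le C\rho^{2-2/q}$.
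\end{proof}

\begin{prop}\label{bound}
Assume (N1) and (K$_q$), and let the arrays $u,\tilde u$ satisfy (N2). Then
\[
\E|Q_n(u,\tilde u)|^{q/2}\le C\Lambda_n(q)^{1/2}\big(\nn u_q\nn{\tilde u}_q\big)^{q/2}+o(1),
\]
where $C$ does not depend on $u,\tilde u$. If $q=2$, then also $\E Q_n(u,\tilde u)\to0$.
\end{prop}

\begin{proof}
Fix $k,l$ and write $\Lambda=\Lambda_n(q)$. Constants $C'$ may depend on $u,\tilde u$. We use throughout that $\E|\cdot|^{q/2}$ is subadditive. Let
\[
\omega_m=h^{-1/2}k_n^{-4}m^{2+2/q}=(\Lambda h)^{1/q}(m/k_n)^{2+2/q}.
\]

{\it Step 1: one rectangle.} Consider a product of two runs of length at most $Cm$ on which
\begin{equation}\label{smooth}
|\nabla_1^b\nabla_2^{b'}B|\le Ch^{-1/2}k_n^{-4}m^{2-b-b'},\qquad b,b'\in\{0,1\}.
\end{equation}
We claim that on this rectangle, for suitable sub-runs $I_i,J_i$,
\begin{equation}\label{rep}
B=\sum_i\gamma_i\frac{1_{I_i}\otimes1_{J_i}}{(|I_i||J_i|)^{1/q}},\qquad\sum_i|\gamma_i|^{q/2}\le C\omega_m^{q/2},\qquad\sum_i|\gamma_i|\le C\omega_m.
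\end{equation}
Choose $s$ such that $2^s\asymp m$ exceeds both lengths. For $0\le j\le s$, cut each run from the left into pieces of $2^j$ indices, the last possibly shorter. Let $P_j$ replace a function on each piece by its value at the first index, and set $P_{s+1}=0$. Then
\[
B=\sum_{j,j'=0}^s(P_j-P_{j+1})\otimes(P_{j'}-P_{j'+1})B.
\]
The $(j,j')$ term is constant on each of at most $2^{2s-j-j'}$ products of pieces. By (\ref{smooth}) it is bounded by $Ch^{-1/2}k_n^{-4}2^{j+j'}$. Therefore
\[
\sum_i|\gamma_i|^{q/2}\le C(h^{-1/2}k_n^{-4})^{q/2}\,2^{2s}\Big(\sum_{j\le s}2^{j(q-1)/2}\Big)^2\le C\omega_m^{q/2},
\]
because $q>1$. The last bound in (\ref{rep}) follows since $q/2\le1$.

{\it Step 2: partition of the pairs.} The pairs with $B\neq0$ that involve a non-interior time lie in a bounded number of rectangles. These satisfy (\ref{smooth}) with $m=k_n$, by Lemma \ref{weights}(a). By (\ref{rep}) and the Cauchy-Schwarz inequality, they contribute at most $C'(\Lambda h)^{1/2}\to0$ to $\E|\cdot|^{q/2}$.

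For interior pairs we use the Whitney decomposition. The set $\{(i,j)\in\mathbb Z^2:|i-j|\ge2\}$ is the disjoint union of the products of two distinct non-adjacent dyadic intervals of equal length $m$ whose parents are adjacent. The gap between the two intervals is $m$ or $2m$, and each interval has at most three partners. Apply this to $(\lfloor nt_p^k\rfloor,\lfloor nt_r^l\rfloor)$. For each dyadic $m\le Ck_n$ we get at most $Cn/m$ rectangles, and they satisfy (\ref{smooth}) by Lemma \ref{weights}(b). On larger scales $B$ vanishes. There are $O(n)$ pairs that are not covered or have $m<4$. By Lemma \ref{weights}(b) and (\ref{hk}), they contribute at most $C'n\omega_1^{q/2}\le C'h^{-1/2}k_n^{-q}\to0$.

{\it Step 3: the scales $m\ge4$.} On the rectangles of scale $m$, replace $u,\tilde u$ by $u^{(m/4)},\tilde u^{(m/4)}$. By (N2), (\ref{rep}) and the Cauchy-Schwarz inequality, this costs at most $C'\omega_m^{q/2}m^{-vq/2}$ per rectangle in $\E|\cdot|^{q/2}$. The two sums in each term of (\ref{rep}) now have maximal correlation at most $Cm^{-v}$. We normalize them and apply Lemma \ref{product}.

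The replacement errors and the terms $U'$ together contribute at most
\[
C'\sum_m\frac nm\omega_m^{q/2}m^{-vq/2}\log m\le C'h^{-1/2}\sum_m\Big(\frac m{k_n}\Big)^qm^{-vq/2}\log m\le C'h^{-1/2}k_n^{-vq/2}\log k_n.
\]
The constants $\mu$ add up in absolute value to at most
\[
C'\sum_m\frac nm\omega_mm^{-v(2-2/q)}\log m\le C'(hk_n^{2v})^{-(1-1/q)}\log k_n.
\]
Both bounds tend to zero by (\ref{hk}), since $v>1/2$.

The sum of the terms $U$ of one rectangle is centered and measurable for $\G$ on an interval of length $O(m)$ around that rectangle. Its $L^q$ norm is at most $C\omega_m(\nn u_q\nn{\tilde u}_q+C'm^{-v})$. We apply Lemma \ref{mix}(a) at each scale and use $(n/m)^{1/q}\omega_m=\Lambda^{1/q}(m/k_n)^{2+1/q}$. The sum of all terms $U$ thus has $L^q$ norm at most
\[
C\Lambda^{1/q}\nn u_q\nn{\tilde u}_q+C'k_n^{-v}.
\]
This proves the inequality. For $q=2$ this sum is centered and all other contributions tend to zero in $L^1$, which gives the last claim.
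\end{proof}

\begin{prop}\label{Qlimit}
Under the assumptions of Theorem \ref{th3}, $Q_n(\ep,\ep)\toop0$. Under those of Theorem \ref{th1}, $Q_n(\ep,\ep)\schw N(0,\tau^2V_2)$.
\end{prop}

\begin{proof}
Let $u$ be simple with $\nn{\ep-u}_q\le\delta\le1$. Both $u$ and $\ep-u$ satisfy (N2). By bilinearity and Proposition \ref{bound},
\begin{equation}\label{reduce}
\limsup_n\E|Q_n(\ep,\ep)-Q_n(u,u)|^{q/2}\le C\delta^{q/2}.
\end{equation}
If $q<2$, apply Proposition \ref{bound} to $u$ with exponent $2$. As $\Lambda_n(2)=\tau_n^2\to0$, we get $Q_n(u,u)\toop0$, and the first claim follows.

Let $q=2$. Write $Q_n(u,u)-\E Q_n(u,u)=\sum_zF_z$, where $F_z$ collects the centered terms with $t_p^k$ in cell $z$. Summation by parts in both indices and Lemma \ref{weights}(a) give
\begin{equation}\label{Fz}
F_z=h^{1/2}\sum_i\beta_i(S_iS_i'-\E S_iS'_i),\qquad\sum_i|\beta_i|\le C,
\end{equation}
where $S_i,S_i'$ are window sums of $u$ at $zh$. Hence $\|F_z\|_4\le C_uh^{1/2}$. Lemma \ref{mix} applies to $(F_z)$ with $m=k_n$ and a constant $b$ that does not depend on $u$.

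Divide the cells into $J$ consecutive blocks of nearly equal size, and delete the last $2b+1$ cells of each block. For fixed $J$ the deleted terms tend to zero in $L^2$. The block sums $G_j$ satisfy $\|G_j\|_4\le C_uJ^{-1/2}$, and $G_j$ has maximal correlation at most $Rk_n^{-v}$ with $(G_1,\dots,G_{j-1})$. So their characteristic functions multiply and their variances add, up to $o(1)$. By Taylor's formula,
\[
|\E e^{iyG_j}-e^{-y^2\Var G_j/2}|\le C_{u,y}J^{-3/2}.
\]
Let $n\to\infty$ and then $J\to\infty$. Since $\E Q_n(u,u)\to0$, we obtain
\[
\E e^{iyQ_n(u,u)}-e^{-y^2\Var Q_n(u,u)/2}\to0.
\]
We show in the Appendix that
\begin{equation}\label{varQ}
\limsup_n|\Var Q_n(u,u)-\tau^2V_2|\le C\delta.
\end{equation}
With (\ref{reduce}), the claim follows as $\delta\to0$.
\end{proof}

\subsection{The diffusion part and the mixed part}\label{frozen}

We need a stable limit theorem that allows the bracket to concentrate near single time points. Results of the following type go back to \cite{Roo}; see also \cite{PT}. A proof is given in the Appendix.

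\begin{lem}\label{stable}
Let $H^n$ be progressively measurable on $\Omega^{(0)}$, with $\int_0^1|H^n_t|^2dt\toop V^*<\infty$ and $\int_0^tH_s^nds\toop0$ for each $t$. Then $\int_0^1(H_t^n)^\star dW_t\stab MN(0,V^*)$.
\end{lem}

\begin{lem}\label{signal}
Let $\phi_n(t,s)$ be deterministic, uniformly bounded and zero for $|t-s|>Ch$, with $\phi_n(t,t-xh)\to\phi_t(x)$ for a.e.\ $(t,x)$. Put $Z_t=h^{-1/2}\int_0^1\phi_n(t,s)dX_s^l$, and define $\tilde Z$ likewise from $\tilde\phi_n$ and $X^{l'}$. Let $H$ be a bounded measurable process, and let $y_n$ be deterministic and bounded in $L^2[0,1]$. Then
\[
\int_0^1H_ty_n(t)Z_t\,dt\toop0,\qquad\int_0^1H_tZ_t\tilde Z_t\,dt\toop\int_0^1H_t\Sigma_t^{ll'}\int\phi_t\tilde\phi_t\,dx\,dt.
\]
\end{lem}

\begin{proof}
The drift contributes $O(h^{1/2})$ to $Z_t$ and can be dropped. All moments of $Z_t$ and $\tilde Z_t$ are bounded. Approximating $H$ in $L^4(dt\otimes\PP)$ by its averages over a fixed partition, we may assume that $H$ is the indicator of an interval. Both $Z_t$ and $Z_t\tilde Z_t-h^{-1}\int\phi_n\tilde\phi_n\Sigma_s^{ll'}ds$ are martingale increments over $[t-Ch,t+Ch]$. Their values at times more than $2Ch$ apart are uncorrelated, so their integrals against a function bounded in $L^2$ have variance $O(h)$. Finally, $h^{-1}\int\phi_n\tilde\phi_n\Sigma_s^{ll'}ds\to\Sigma_t^{ll'}\int\phi_t\tilde\phi_t\,dx$ boundedly for a.e.\ $t$, by Lebesgue's differentiation theorem.
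\end{proof}

From now on let $s_n=(1+\int_0^1|\eta_t|^2dt)^{1/2}$ and $M_n=L_n-Q_n(\ep,\ep)$.

\begin{prop}\label{fixed}
Fix a realization of the noise. Suppose that along a subsequence $\int_0^t\eta_s\,ds\to0$ for all rational $t$, and $\mathcal V_n/s_n^2\to V^*$ in $\PP^{(0)}$-probability. Then $M_n/s_n\stab MN(0,V^*)$ along this subsequence.
\end{prop}

\begin{proof}
Let $c^{kl}(t,s)=c_{pr}^{kl}$ on $(t^k_{p-1},t^k_p]\times(t^l_{r-1},t^l_r]$, and put
\[
U_t^k=2h^{-1/2}\sum_lA_{kl}\int_0^tc^{kl}(t,s)\,dX_s^l.
\]
Lemma \ref{weights} gives $\int_0^1|c^{kl}(t,t)-1|dt=O(h+k_n^{-1})=o(h^{1/2})$. So It\^o's formula, used as in \cite{K}, and (\ref{dec}) yield
\[
M_n=\int_0^1(U_t+\eta_t)^\star dX_t+o(1).
\]
The functions $\eta/s_n$ tend to zero weakly in $L^2[0,1]$. Together with Lemma \ref{signal}, this shows that $s_n^{-1}\int_0^1 H_t(U_t+\eta_t)dt\toop0$ for every bounded measurable $H$. Hence the drift is negligible, and $H^n=\sigma^\star(U+\eta)/s_n$ satisfies the second condition of Lemma \ref{stable}. Lemma \ref{signal} also gives $s_n^{-1}\int U_t^\star\Sigma_t\eta_t\,dt\toop0$ and
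\[
\int_0^1U_t^\star\Sigma_tU_t\,dt\toop4\sum A_{kl}A_{k'l'}\int_0^1\Sigma_t^{kk'}\Sigma_t^{ll'}\int_0^\infty K_t^{kl}K_t^{k'l'}dx\,dt=V_0,
\]
where we used $K_t^{lk}(x)=K_t^{kl}(-x)$. Thus $\int_0^1|H^n_t|^2dt\toop V^*$, and Lemma \ref{stable} applies.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

By (\ref{cov}) and Lemma \ref{weights}(c),
\[
\E\eta_t^l\eta_t^{l'}\to\Xi_t^{ll'}:=4\tau\sum_{k,k'}A_{kl}A_{k'l'}\Theta_t^{kk'}\int\partial K_t^{kl}\,\partial K_t^{k'l'}dx
\]
boundedly for a.e.\ $t$. The integrals of $\eta_t$ and of $\eta_t\eta_t^\star-\E\eta_t\eta_t^\star$ over a fixed interval tend to zero in $L^1$. Indeed, replacing $\ep$ by a simple array as in Lemma \ref{window}(a) costs $C\delta$. After that, the integral over a cell has $L^2$ norm $O(h)$, so the variance is $O(h)$ by Lemma \ref{mix}(a).

The variables $|\eta_t|^2$ are uniformly integrable. We may therefore pass from intervals to bounded measurable deterministic $H$, and obtain $\int H_t\eta_t\eta_t^\star dt\to\int H_t\Xi_tdt$ in $L^1$. Since $\Sigma$ is independent of the noise, Fubini's theorem gives
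\begin{equation}\label{Vn}
\mathcal V_n\to V_0+\tau V_1,\qquad s_n^2\to1+\int_0^1\tr\Xi_t\,dt\qquad\text{in }L^1.
\end{equation}
So every subsequence has a further one along which Proposition \ref{fixed} applies for almost every realization of the noise. For bounded $\F^{(0)}$-measurable $Z$ this shows
\begin{equation}\label{cond}
\E[Ze^{iyM_n}\mid\F^{(1)}]\toop\E[Ze^{-y^2(V_0+\tau V_1)/2}].
\end{equation}
As $Q_n(\ep,\ep)$ is $\F^{(1)}$-measurable, Proposition \ref{Qlimit} now gives $L_n\stab MN(0,V_0+\tau V_1+\tau^2V_2)$. The theorem follows since $n^{1/2}h\to\theta$.

In the iid model let $Z'$ be a bounded function of finitely many $\ep_t$. Setting these errors to zero changes $Q_n(\ep,\ep)$ by $O_\PP(h^{-1/2}k_n^{-3/2})=o_\PP(1)$ and makes it independent of $Z'$. So $\E[Z'e^{iyQ_n(\ep,\ep)}]\to\E[Z']e^{-y^2\tau^2V_2/2}$. The products $ZZ'$ span a dense subspace of $L^1(\F)$, and $\F$-stability follows from (\ref{cond}).\qed

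\subsection{Proofs of Theorem \ref{th3} and Corollary \ref{cor}}

{\it Theorem \ref{th3}.} By Lemma \ref{window}(b), $\E\int_0^1|\eta_t|dt\to0$. Pass to a subsequence along which $\int_0^1|\eta_t|dt\to0$ almost surely, and fix such a realization. By compactness, every further subsequence has one along which $1/s_n\to s$ and the matrix measures $s_n^{-2}\eta_t\eta_t^\star dt$ converge weakly to a positive semidefinite measure $\mu$. Here $s^2+\tr\mu([0,1])=1$.

By (V), the piecewise linear interpolations of $\Sigma$ on finer and finer grids approximate it in $\sup_t\E\|\cdot\|$. Hence, in $\PP^{(0)}$-probability,
\[
\mathcal V_n/s_n^2\to V^*=s^2V_0+\int_{[0,1]}\tr\big(\Sigma_t\,\mu(dt)\big)>0.
\]
Proposition \ref{fixed} gives $M_n/\sqrt{\mathcal V_n}\stab N(0,1)$. The limit depends neither on the subsequence nor on the realization, so the convergence holds under $\PP$. As $\mathcal V_n\ge V_0>0$, Proposition \ref{Qlimit} allows us to replace $M_n$ by $L_n$.

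In each cell $\eta^l$ has $O(k_n)$ jumps, and by Lemma \ref{weights}(a) each jump is $k_n^{-1}$ times a window sum. By Lemma \ref{window}(b), the supremum of $|\eta|$ over a cell therefore has $L^q$ norm at most $Ch^{-1/2}k_n^{1/q-1}$. Subadditivity over the cells gives
\begin{equation}\label{energy}
\E\Big(\int_0^1|\eta_t|^2dt\Big)^{q/2}\le Ch^{-1}k_n^{1-q}=Cnk_n^{-q}.
\end{equation}
This is the bound on $\mathcal V_n$.\qed

\medskip\noindent{\it Corollary \ref{cor}.} Since $(2+\alpha)/(5\alpha-2)<1/\alpha$, assumption (K$_q$) holds for some $q\in(1,\alpha)$. Condition on $\F^{(0)}$ and write
\[
\int_0^1\eta_t^2\Sigma_tdt=k_n^{-2}\sum_{p,r}e_{pr}\ep_p\ep_r,
\]
where $e_{pr}$ is bounded and vanishes for $|p-r|>Ck_n$. Two applications of the von Bahr-Esseen inequality for martingales bound the $q$th moment of the off-diagonal part by $Cnk_n^{1-2q}=C\Lambda_n(q)h^{q/2}\to0$. By Lemma \ref{weights}(c), $e_{pp}\to4\|K'\|_2^2\Sigma_t$ for $p=\lfloor nt\rfloor$ and a.e.\ $t$. Also $1-\E e^{-x\ep^2}\sim c_\alpha x^{\alpha/2}$ as $x\downarrow0$. By independence, $\E[e^{-y^2\mathcal V_n/2}\mid\F^{(0)}]$ converges to the expression in the corollary.

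The same computation with $\Sigma=1$ shows that $s_n$ is tight. On $\{s_n\le C\}$ the subsequence argument above has $s>0$, and it gives
\[
\E[Ze^{iyM_n}\mid\F^{(1)}]-\E[Ze^{-y^2\mathcal V_n/2}\mid\F^{(1)}]\toop0
\]
for bounded $\F^{(0)}$-measurable $Z$. Take expectations and use $Q_n(\ep,\ep)\toop0$.\qed

\subsection{Proof of Theorem \ref{th4}}

Fix $j$ and split $S_{z,j}=x_z+y_z$ into its signal and noise parts. The coordinates of $y_z$ are window sums. Let $\Sigma^{n,j}_t$ be the group average of $2h^{-1}\int_{zh}^{(z+1)h}\sin^2(j\pi s/h)\Sigma_sds$. Let $\Theta_t^{n,j}$ be the group average of $\Cov(y_z)$ if $q=2$, and zero if $q<2$. We first show that
\begin{equation}\label{unif}
\sup_t\|C_j(t)-\Sigma_t^{n,j}-\Theta_t^{n,j}\|\toop0.
\end{equation}

There are $O(h^{-1/3})$ groups. The function $\varphi_n$ is bounded by $\ell_n^2$ and is $2\ell_n$-Lipschitz. By Lemma \ref{window}(b) and (\ref{hk}), replacing $\ep$ by $\ep^{(k_n)}$ changes $C_j$ and $\E[C_j\mid\F^{(0)}]$ uniformly by $O_\PP(\ell_nh^{-1/(3q)}k_n^{-v})=o_\PP(1)$. After this replacement, Lemma \ref{mix}(a) bounds the conditional variance of a group average by $C\ell_n^4h^{2/3}$. Chebyshev's inequality and a union bound show that $C_j-\E[C_j\mid\F^{(0)}]\toop0$ uniformly.

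By the exponential inequality for continuous martingales, $\max_z|x_z|\le\ell_n/2$ with probability tending to one. On this event, for $q=2$,
\[
\big\|\E[\varphi_n(S_{z,j})\mid\F^{(0)}]-x_zx_z^\star-\Cov(y_z)\big\|\le4\E\big[|y_z|^21\{|y_z|>\ell_n/2\}\big].
\]
For $q<2$ we have instead $\|\E[\varphi_n(S_{z,j})\mid\F^{(0)}]-x_zx_z^\star\|\le2\ell_n\E|y_z|$. Both bounds tend to zero uniformly in $z$, by Lemma \ref{window}. Up to a uniformly negligible error, $x_zx_z^\star$ equals the weighted integral of $\Sigma$ above plus a martingale difference with bounded variance. The same union bound completes the proof of (\ref{unif}).

The processes $\Sigma^{n,j}$ are bounded and converge to $\Sigma$ in $L^2(dt\otimes\PP)$. Indeed, the averaging operators are uniformly bounded on $L^2[0,1]$ and converge to the identity on continuous functions. Under (V) we also have $\sup_t\E\|\Sigma_t^{n,j}-\Sigma_t\|\to0$. For $q=2$, the weights of $y_z^k$ equal $-\sqrt2j\pi\cos(j\pi(s/h-z))/\lambda_k(zh)+o(1)$ on the cell, apart from a set of length $O(1/n)$. So (\ref{cov}) shows that $\Theta^{n,j}$ is bounded and converges to $j^2\pi^2\tau\Theta$ in $L^2[0,1]$. Hence $\widehat\Sigma\to\Sigma$ and $\widehat\Theta\to\tau\Theta$ in $L^2[0,1]$, in probability. Here and below, terms with a factor $\tau$ are zero if $q<2$.

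Next, write $\eta(Y)=Z+\eta$, where $Z$ is the signal part. We claim that
\[
\int_0^1\|\widehat\Sigma_t-\Sigma_t\|\,(|Z_t|^2+|\eta_t|^2)\,dt=o_\PP(s_n^2).
\]
For $Z$ this follows from the Cauchy-Schwarz inequality. For $\eta$, (\ref{unif}) lets us replace $C_j$ by $\Sigma^{n,j}+\Theta^{n,j}$. If $q=2$, the error factor is then bounded and tends to zero in measure, while $|\eta_t|^2$ is uniformly integrable. If $q<2$, we condition on the noise and use $\sup_t\E\|\Sigma_t^{n,j}-\Sigma_t\|\to0$.

By Lemma \ref{signal}, $\int Z_t^\star\Sigma_tZ_tdt\toop2V_0$. Applied for fixed noise, it also gives $\int Z_t^\star\Sigma_t\eta_tdt=o_\PP(s_n)$. Altogether,
\[
\widehat V_n=\mathcal V_n+\tau^2V_2+o_\PP(s_n^2).
\]
For $q=2$ we conclude by (\ref{Vn}). For $q<2$ we use $\mathcal V_n\ge s_n^2\min\{V_0,\inf_t\lambda_{\min}(\Sigma_t)\}$. The convergence of $T_n$ now follows from Theorems \ref{th1} and \ref{th3}.\qed

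\subsection{Proofs of Theorems \ref{th2} and \ref{th5} and of Remark \ref{rem}}\label{negative}

In this section $A$ has a single non-zero entry $A_{kk}=1$, and we omit the index $k$. For interior indices, $B_{pr}$ depends only on $p-r$ and vanishes for $|p-r|>2k_n$. By Lemma \ref{weights}(c),
\begin{equation}\label{Bdiag}
B_{pr}=-h^{-1/2}k_n^{-2}\big(K''((p-r)/k_n)+o(1)\big),
\end{equation}
where $K$ is the kernel (\ref{K}) with $\lambda_k=\lambda_l=1$. Since $K(0)=1$ and $K$ has compact support, $K''\not\equiv0$.

\medskip\noindent{\it Theorem \ref{th2}.} We use the standard devices of decoupling and symmetrization; see \cite{dlPG}. Choose a number of order $h^{-1}$ of interior runs of length $4k_n$, separated by gaps of the same length. Let $P$ and $P'$ be the sets of even and of odd indices in these runs. Evaluate $L_n$ four times: with the original noise, and with the errors on $P$, on $P'$, or on both replaced by independent copies $\ep'_p$. The alternating sum of the four values is
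\[
G_n=2\sum_{p\in P,\,r\in P'}B_{pr}\xi_p\xi_r,\qquad\xi_p=\ep_p-\ep_p'.
\]
So $\PP(|G_n|>4x)\le4\PP(|L_n|>x)$. Let $G_n^T$ be the same form in the variables $\xi_p1\{|\xi_p|\le T\}$. Reversing the signs of the $\xi_p$ with $|\xi_p|>T$ on $P$, on $P'$, or on both preserves the law of $G_n$, and $G_n^T$ is the average of the four versions. By tightness there is thus an $x$ with
\[
\PP(|G_n^T|>4x)\le16\,\PP(|L_n|>x)\le1/2\qquad\text{for all $n$ and $T$}.
\]
Let $\varsigma_T^2=\E[\xi_p^21\{|\xi_p|\le T\}]$, and fix $T$ with $\varsigma_T>0$; if there is none, $\xi_p=0$. The runs contribute independent terms to $G_n^T$. Each has variance at least $ch\varsigma_T^4$ by (\ref{Bdiag}), and fourth moment at most $C_Th^2$ by two applications of Khintchine's inequality. By Lyapunov's theorem, the standardized $G_n^T$ is asymptotically normal, and $\Var G_n^T\ge c\varsigma_T^4$. The last display then forces $\varsigma_T^2\le Cx$, with $C$ independent of $T$. Hence $\E\xi_p^2<\infty$, and so $\E\ep_p^2<\infty$. This holds for every coordinate.\qed

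\medskip\noindent{\it Theorem \ref{th5}.} Part (a) is a special case of Theorem \ref{th4}, because $\kappa=(2+q)/(5q-2)$ for $q=q(\kappa)$.

For (b), fix $q'\in(q,q(\kappa))$. Along a sequence of sample sizes $N_j$, put
\[
\pi_j=(N_jk_{N_j})^{-1/2},\qquad x_j=\pi_j^{-1/q'}.
\]
Let $\ep$ take each of the values $\pm x_j$ with probability $\pi_j/2$, and the value zero otherwise. Since $q<q'<2$, we can let $N_j$ grow so fast that
\[
\sum_j\pi_j\le1,\qquad\sum_j\pi_jx_j^q<\infty,\qquad N_j\sum_{i>j}\pi_i\to0.
\]
Let $n=N_j$. With probability tending to one no error exceeds $x_j$ in absolute value, so we may replace $\ep$ by $\ep1\{|\ep|\le x_j\}$. Its variance $\varsigma^2$ is at least $\pi_jx_j^2$, and its fourth moment is at most $x_j^2\varsigma^2\le\varsigma^4/\pi_j$. As $q'<q(\kappa)$,
\[
\vartheta:=\tau_n\varsigma^2\ge\tau_n\pi_jx_j^2=\Lambda_n(q')^{1/q'}\ge n^c.
\]
By Lemma \ref{weights}, the diagonal part of $Q_n(\ep,\ep)$ has $L^1$ norm at most $Ch^{-1/2}(nk_n^{-4}+k_n^{-1})\varsigma^2=o(\vartheta)$. By (\ref{Bdiag}), the off-diagonal part $Q$ satisfies $\E Q^2\ge c\vartheta^2$. In $\E Q^4$ every index must occur an even number of times. The four pairs therefore form two disjoint double edges, a quadruple edge, two double edges with a common vertex, or a four-cycle. Hence
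\[
\E Q^4\le C(h^{-1/2}k_n^{-2}\varsigma^2)^4\big(n^2k_n^2+nk_n\pi_j^{-2}+nk_n^2\pi_j^{-1}+nk_n^3\big)\le C\vartheta^4.
\]
The Paley-Zygmund inequality gives $\PP(|Q|\ge c\vartheta)\ge c$. On the other hand, $\E\int_0^1\eta_t^2dt\le C\vartheta$, so $M_n=O_\PP(\vartheta^{1/2})$. Since $|\widehat\Sigma|,|\widehat\Theta|\le C\log^2n$, we also have $\widehat V_n=O_\PP(\vartheta\log^4n)=o_\PP(\vartheta^2)$. Thus $T_n$ is not tight.\qed

\medskip\noindent{\it Remark \ref{rem}.} This noise satisfies (L), and (N1)--(N2) with $q=2$ and $v=1/2$. Its autocovariance at lag $m$ is asymptotic to $c_0|m|^{-3/2}$, where $c_0=\sum_{j\ge1}j^{-3/2}$. In $\E Q_n(\ep,\ep)$, non-interior pairs contribute $o(1)$, as in Step 2 of Proposition \ref{bound}. Lags up to $\delta k_n$ contribute $O(\delta^{3/2})$ by Lemma \ref{weights}(b). That lemma also gives $K''(x)=O(x^2)$. By (\ref{Bdiag}) and integration by parts,
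\[
\E L_n\to-\frac{c_0}{\theta^3}\int_\R K''(x)|x|^{-3/2}dx=-\frac{3c_0}{\theta^3}\int_0^\infty K'(x)x^{-5/2}dx>0,
\]
because $K$ is even and decreases from $1$ to $0$ on $[0,\infty)$. The noise is Gaussian with bounded spectral density and $\sum B_{pr}^2=O(1)$, so $L_n$ is bounded in $L^2$. It therefore cannot have a centered limit.\qed

\section{Appendix}

\subsection{Proof of Lemma \ref{mix}}

For (a) and (b), split the indices into residue classes modulo $2b+1$. Each class is a sequence with $\rho$-mixing coefficients $\rho(j)\le Rj^{-v}$.

Theorem 1.1 of Shao \cite{S} implies the following. If $\nu\ge2$ and a centered sequence, not necessarily stationary, satisfies $\sum_j\rho(2^j)^{2/\nu}<\infty$, then a sum of $N$ consecutive terms has $\nu$th absolute moment at most
\[
C\big(N^{\nu/2}\max\|\xi_z\|_2^\nu+N\max\|\xi_z\|_\nu^\nu\big),
\]
where $C$ depends only on $\nu$ and $\rho(\cdot)$. The constant is uniform over all sequences with $\rho(j)\le Rj^{-v}$, as one sees by concatenating independent finite sequences. This gives (b).

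For (a) with $q=2$ we use the halving argument of \cite{I}. Let $C_N$ be the best constant in $\|\sum\xi_z\|_2\le C_N(\sum\E\xi_z^2)^{1/2}$ for at most $N$ terms. For large $N$, the middle third of the indices contains at least $\sqrt N/4$ disjoint stretches of length $\lfloor\sqrt N\rfloor$. One of them carries at most a fraction $4N^{-1/2}$ of $\sum\E\xi_z^2$. The sums to its left and to its right have correlation at most $CN^{-v/2}$. Hence
\[
C_N\le C_{\lceil2N/3\rceil}\big((1+CN^{-v/2})^{1/2}+2N^{-1/4}\big),
\]
and iteration shows that $C_N$ is bounded. So the map $(\xi_z)\mapsto\sum(\xi_z-\E\xi_z)$ is bounded on $L^2$ of the disjoint union of the underlying probability spaces. It is trivially bounded on $L^1$, and the Riesz-Thorin theorem gives (a).

For (c), apply the Whitney decomposition from Proposition \ref{bound} to the pairs $(z,z'-2b)$. In a square of side $2^j$, the two sums have correlation at most $R(2^jm)^{-v}$. By (a), all squares of this side contribute at most $C(2^jm)^{-v}\sum\E\xi_z^2$. Now sum over $j$.\qed

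\subsection{Proof of Lemma \ref{stable}}

Approximation by step functions and the Cauchy-Schwarz inequality show that
\[
\sup_t\Big|\int_0^t(H_s^n)^\star\phi_s\,ds\Big|\toop0
\]
for every measurable $\phi$ with $\int_0^1|\phi_s|^2ds<\infty$ almost surely. Let $N^n$ be $\int(H^n)^\star dW$, stopped when its bracket reaches a level $T$. Let $Z$ be a probability density that is bounded above and away from zero. By Girsanov's theorem, $W-\int\phi\,ds$ is a Brownian motion under $Z\cdot\PP^{(0)}$ for some such $\phi$. Under this measure $N^n$ is therefore a continuous martingale with the same bracket, plus $o_\PP(1)$. The exponential martingale has mean one, and bounded convergence gives
\[
\E\big[Z\exp\big(iyN_1^n+y^2(V^*\wedge T)/2\big)\big]\to\E Z.
\]
By linearity this holds for all bounded $Z$. Replace $Z$ by $Ze^{-y^2(V^*\wedge T)/2}$ and let $T\to\infty$.\qed

\subsection{The contribution of the noise to the variance}

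We prove (\ref{varQ}). By Lemma \ref{mix}(c),
\[
\Var Q_n(u,u)=\sum_{|z-z'|\le2b+1}\E F_zF_{z'}+o(1).
\]

The joint cumulant of four window sums of $u$ at a common point tends to zero uniformly. To see this, cut the window into $J$ equal pieces and remove gaps of time length $\sqrt{k_n}/n$ between them. For fixed $J$ the removed parts tend to zero in every $L^\nu$. By (N1) and the moment bounds, mixed moments factorize over the pieces up to $o(1)$. So the cumulant is, up to $o(1)$, a sum of $J$ cumulants. Each is $O(J^{-2})$ by Lemma \ref{mix}(b), and we let $J\to\infty$.

By (\ref{Fz}), $\E F_zF_{z'}$ is thus given up to $o(h)$ by the Gaussian formula, a sum of products of two covariances. Fix $t$ in cell $z$, and replace each covariance by the corresponding integral in (\ref{cov}). By Lemma \ref{window} and $\nn{\ep-u}_2\le\delta$, the error is at most $Ch(\delta+\delta_n(t))$, with $C$ independent of $u$. The resulting expression vanishes for $|z-z'|>2b+1$, because the supports are disjoint, so we may sum over all $z'$. Since $B^{kl}_{pr}=B^{lk}_{rp}$, the two pairings then contribute equally. For an interior cell we obtain, up to $o(h)$,
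\[
2n^2\sum_{k,l,k',l'}\Gamma_t^{kk'}\Gamma_t^{ll'}\int_{zh}^{(z+1)h}\!\!\int B^{kl}(s,s')B^{k'l'}(s,s')\,ds'\,ds,
\]
where $B^{kl}(s,s')$ is the step function with values $B^{kl}_{pr}$. By Lemma \ref{weights}(c) this equals $2h\tau^2\Phi_2(t;\Theta_t,\Theta_t)+o(h)$. The other cells contribute $O(h)$ in total. Averaging over $t$ in the cell, summing over $z$ and using $\int_0^1\delta_n(t)dt\to0$ gives (\ref{varQ}).\qed

\begin{thebibliography}{99}
\small
\bibitem{AMZ} Y. A\"it-Sahalia, P. A. Mykland and L. Zhang (2011). Ultra high frequency volatility estimation with dependent microstructure noise. {\it J. Econometrics} 160.
\bibitem{AB} R. Altmeyer and M. Bibinger (2015). Functional stable limit theorems for quasi-efficient spectral covolatility estimators. {\it Stochastic Process. Appl.} 125. arXiv:1401.2272.
\bibitem{BHLS} O. E. Barndorff-Nielsen, P. R. Hansen, A. Lunde and N. Shephard (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. {\it Econometrica} 76.
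\bibitem{BGK} R. J. Bhansali, L. Giraitis and P. S. Kokoszka (2007). Convergence of quadratic forms with nonvanishing diagonal. {\it Statist. Probab. Lett.} 77.
\bibitem{B} M. Bibinger (2012). An estimator for the quadratic covariation of asynchronously observed It\^o processes with noise: asymptotic distribution theory. {\it Stochastic Process. Appl.} 122. arXiv:1106.4228.
\bibitem{BHMR} M. Bibinger, N. Hautsch, P. Malec and M. Rei\ss{} (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. {\it Ann. Statist.} 42, 1312--1346.
\bibitem{CKP} K. Christensen, S. Kinnebrock and M. Podolskij (2010). Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data. {\it J. Econometrics} 159. arXiv:2602.19645.
\bibitem{CPV} K. Christensen, M. Podolskij and M. Vetter (2013). On covariation estimation for multivariate continuous It\^o semimartingales with noise in non-synchronous observation schemes. {\it J. Multivariate Anal.} 120. arXiv:2602.19658.
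\bibitem{DX} R. Da and D. Xiu (2021). When moving-average models meet high-frequency data: uniform inference on volatility. {\it Econometrica} 89.
\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e (1999). {\it Decoupling: From Dependence to Independence}. Springer.
\bibitem{I} I. A. Ibragimov (1975). A note on the central limit theorem for dependent random variables. {\it Theory Probab. Appl.} 20.
\bibitem{JLZ1} J. Jacod, Y. Li and X. Zheng (2017). Statistical properties of microstructure noise. {\it Econometrica} 85. arXiv:1302.1047.
\bibitem{JLZ2} J. Jacod, Y. Li and X. Zheng (2019). Estimating the integrated volatility with tick observations. {\it J. Econometrics} 208.
\bibitem{K} Y. Koike (2014). Limit theorems for the pre-averaged Hayashi-Yoshida estimator with random sampling. {\it Stochastic Process. Appl.} 124. arXiv:1302.4887.
\bibitem{LLV} Z. M. Li, R. J. A. Laeven and M. H. Vellekoop (2020). Dependent microstructure noise and integrated volatility estimation from high-frequency data. {\it J. Econometrics} 215, 536--558.
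\bibitem{LL} Z. M. Li and O. Linton. Robust estimation of integrated and spot volatility. Cambridge Working Papers in Economics.
\bibitem{MZ} P. A. Mykland and L. Zhang (2016). Between data cleaning and inference: pre-averaging and robust estimators of the efficient price. {\it J. Econometrics} 194.
\bibitem{PT} G. Peccati and M. S. Taqqu (2008). Stable convergence of multiple Wiener-It\^o integrals. {\it J. Theoret. Probab.} 21.
\bibitem{Re} M. Rei\ss{} (2011). Asymptotic equivalence for inference on the volatility from noisy observations. {\it Ann. Statist.} 39. arXiv:1105.2128.
\bibitem{Roo} H. Rootz\'en (1980). Limit distributions for the error in approximations of stochastic integrals. {\it Ann. Probab.} 8.
\bibitem{Rot} V. I. Rotar' (1973). Some limit theorems for polynomials of second degree. {\it Theory Probab. Appl.} 18.
\bibitem{S} Q.-M. Shao (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. {\it Ann. Probab.} 23, 948--965.
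\bibitem{SKF} M. Shin, D. Kim and J. Fan (2023). Adaptive robust large volatility matrix estimation based on high-frequency financial data. {\it J. Econometrics} 237.
\bibitem{V} R. T. Varneskov (2016). Flat-top realized kernel estimation of quadratic covariation with nonsynchronous and noisy asset prices. {\it J. Bus. Econom. Statist.} 34.
\bibitem{Z} L. Zhang (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. {\it Bernoulli} 12, 1019--1043.
\end{thebibliography}

\end{document}
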